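# Locating Model Misfit: The Complexity of Optimizing Kernel Test Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-time kernel tests indicate where a model fails by moving test locations towards the peak of a witness function. The search is non-convex and is usually left to gradient ascent. We determine its worst-case cost for the Gaussian kernel. If the peak has relative height $\lambda$, a location within any fixed relative error of the peak can be found in time $d\,\mathrm{poly}(1/\lambda)+\exp(\tilde O(\lambda^{-1/2}))$. This holds in every dimension $d$, and needs only a second moment of the score. We also show that an exponent below $1/2$ would give a subexponential approximation algorithm for the spectral norm of arbitrary third-order tensors, and would refute the conjectured time–signal trade-off for tensor PCA. The hard instances have Gaussian data and a well-conditioned log-concave model. Both results extend to the two-sample witness. Under the tensor PCA conjecture, the weakest misfit that can always be located from $n$ observations has height $(\log n)^{-2+o(1)}$, whether linear or arbitrary polynomial time is allowed.

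## 1 Introduction

When a goodness-of-fit test rejects a model $p$ for data drawn from $q$, one would like to know where the model went wrong. The Finite Set Stein Discrepancy (FSSD) test of Jitkrittum et al. [1] was designed to supply this information. It evaluates the witness function of the kernel Stein discrepancy [3, 4] at a few locations, optimizes these locations on training data, and reports them along with its decision. Extrema of the two-sample witness [5] serve the same purpose in [2, 6]. In [1] the locations are found by gradient ascent, with no guarantee that they are close to the best ones.

Subsequent work has made great progress on *detecting* a discrepancy quickly, using random features [7], compression [8], Nyström approximation [9] and other approximations of the statistic [10]. *Locating* it is still done by local search from a heuristic starting point [11]. To our knowledge, the complexity of the global problem has not been studied.

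The closest results concern the mode of a Gaussian kernel density estimate, which can be approximated in quasi-polynomial time in any dimension [12, 13]. These results use positive weights, whereas a witness is a small difference of large terms. For signed sums of ridge functions and for related operator norms, covering arguments give additive error $\epsilon$ in time exponential in $\epsilon^{-2}$ [14, 15]. For a peak of height $\lambda$, this corresponds to $\exp(\tilde O(\lambda^{-2}))$. Square-root exponents are known for two specially structured quartic problems, the $2\to4$ norm [16] and the best separable state [17].

Our first contribution, in Section 3, is an algorithm that finds a nearly optimal location in time $\exp(\tilde O(\lambda^{-1/2}))$, after preprocessing that is linear in $d$. It exploits the fact that a witness with a low peak is small *everywhere*, which strongly constrains its third derivative. For weak signals, the algorithm also maximizes the regularized power criterion of [1] globally, for any number of locations.

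Our second contribution, in Section 4, is a matching lower bound. We embed an arbitrary multilinear cubic form in $d$ variables into a witness of height $\lambda\asymp d^{-2}$. Improving the exponent $1/2$, even for a crude approximation, would therefore beat every known algorithm for maximizing cubic forms on the sphere. Since $n\asymp\lambda^{-2}$ observations suffice statistically, the cost of localization at that sample size is $\exp(n^{1/4+o(1)})$.

The algorithm and the reduction are unconditional, while optimality of the exponent rests on a hardness conjecture. The bandwidth is fixed throughout. The algorithm is meant to identify the exponent, and we make no claim about its practical speed.

## 2 Witness Functions and Test Locations

Rescale the data so that the kernel is $k(x,v)=\exp(-\|x-v\|^2/2)$ on $\mathbb R^d$. Let $s_p=\nabla\log p$. The Stein feature and the *Stein witness* are
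$$\xi_p(x,v)=k(x,v)\,(s_p(x)+v-x),\qquad g(v)=\mathbb E_{x\sim q}\,\xi_p(x,v)\in\mathbb R^d .$$
Assume that $B^2:=1+\mathbb E_q\|s_p\|^2<\infty$. By Cauchy–Schwarz and $e^{-r^2}(1+r^2)\le1$, we have $\mathbb E_q\|\xi_p(x,v)\|^2\le B^2$ for every $v$. An algorithm may draw from $q$ and evaluate $s_p$. The normalizing constant of $p$ is never needed.

The *two-sample witness* is $g(v)=\mathbb E_pk(x,v)-\mathbb E_qk(x,v)$. Here we put $B=1$, and an algorithm may draw from both laws.

In either case, write $\|g\|_\infty=\sup_v\|g(v)\|$, and call $\|g\|_\infty/B\in[0,1]$ the *height* of $g$. A location $v$ is *$A$-approximate* if $\|g(v)\|\ge\|g\|_\infty/A$.

**Power Criterion** For $V=(v_1,\dots,v_J)$, let $\tau(x)$ stack the vectors $\xi_p(x,v_j)/\sqrt{dJ}$. Let $\mu$ and $\Sigma_q$ be its mean and covariance under $q$. The locations in [1] are chosen to maximize an estimate of
$$\mathrm{Crit}(V)=\frac{\mathrm{FSSD}^2}{\sigma_{H_1}+\gamma},\qquad \mathrm{FSSD}^2=\frac1{dJ}\sum_{j=1}^J\|g(v_j)\|^2,\qquad \sigma^2_{H_1}=4\mu^\top\Sigma_q\mu ,$$
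where $\gamma>0$ is a fixed regularizer.

We count real arithmetic operations, elementary functions and Gaussian draws at unit cost. Convex programs of polynomial size are treated as solved exactly, since an inverse-polynomial tolerance is absorbed by the error terms. The symbols $c,C$ denote absolute positive constants.

## 3 New Algorithm: Global Search for a Test Location

**Theorem 1 (Upper bound).** *Let $\lambda,\eta\in(0,1/2)$. For either witness, there is a randomized algorithm that uses $n=O((\eta\lambda)^{-2})$ observations, with their scores in the Stein case, and*
$$O(dn^2)+\exp\!\Big(\lambda^{-1/2}\eta^{-4}\log^C\tfrac1{\eta\lambda}\Big)$$
*operations. If the height of $g$ is at least $\lambda$, then with probability at least $9/10$ its output satisfies $\|g(\hat v)\|\ge(1-\eta)\|g\|_\infty$.*

The law $q$ need not have a density or bounded support. In particular, it may be the empirical law of a training set. Longer proofs are collected in the supplement.

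**Key Idea** Each guess of a direction correlated with the unknown optimum brings us closer to it. After about $\delta^{-2}$ guesses, the remaining displacement has inner product at most $\delta$ with every normalized data vector, although its Euclidean length may still be large. Taylor terms of order four and higher are then of size $\delta^4$, so we take $\delta\approx\lambda^{1/4}$. The quadratic term is handled by a semidefinite program.

The obstacle is the cubic term, for which the same estimate gives only $\delta^3\gg\lambda$. Its tensor has nuclear norm $\tilde O(1)$, because it is an average over data points. It has spectral norm $\tilde O(\lambda)$, because the witness is uniformly small. Its squared Frobenius norm is therefore $\tilde O(\lambda)$. This is just enough to remove the cubic term with a further $\tilde O(\lambda^{-1/2})$ bits of guessing.

The guesses combine matching pursuit [18] with the Gaussian shift argument behind the dual Sudakov inequality [26]. Operator-norm coverings are used in a similar spirit in [15]. The final rounding is that of [19].

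### 3.1 The Search Procedure

Sampling and restriction to a subspace reduce both witnesses to the form
$$g(v)=\sum_{i=1}^nk(x_i,v)\big(y_i+\pi_i(v-x_i)\big),\qquad \pi_i\ge0,\qquad \sum_i(\|y_i\|+\pi_i)\le1, \tag{1}$$
with $x_i,y_i,v\in\mathbb R^D$. Suppose that $\lambda\le\|g\|_\infty\le2\lambda\le1$. For a sufficiently large absolute constant $C_1$, set
$$L=2+\log\frac{nD}\lambda,\quad R^2=1+4\log\frac1\lambda,\quad \theta=\frac{\eta}{L^{C_1}},\quad \delta=\theta\lambda^{1/4},\quad \kappa=2\theta\lambda\sqrt{2\log 4D}.$$

We maximize $F(u,v)=\langle u,g(v)\rangle$ over unit vectors $u$ and all $v$. At an *anchor* $a=(a_u,a_v)\in\mathbb R^{2D}$, put
$$z_i=x_i-a_v,\qquad k_i=e^{-\|z_i\|^2/2},\qquad c_i=y_i-\pi_iz_i,\qquad \ell_i=(c_i,\pi_ia_u).$$
For a displacement $b=(b_u,b_v)$, direct substitution gives
$$H(b):=e^{\|b_v\|^2/2}F(a+b)=\sum_ik_ie^{\langle z_i,b_v\rangle}\big[\langle a_u,c_i\rangle+\langle\ell_i,b\rangle+\pi_i\langle b_u,b_v\rangle\big]. \tag{2}$$
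Let $H_j$ be the homogeneous part of degree $j$ in the Taylor series of $H$. For a symmetric trilinear form $T$, write $T(b)$ for the matrix $T(b,\cdot,\cdot)$. The following objects depend on $a$ and are computable in polynomial time.

- Let $\nu=\sum_i\pi_ik_iz_i$, and let $\Pi_0$ project onto $(0,\nu)^\perp$. Let $T_0$ be the symmetric trilinear form with $T_0(b,b,b)=H_3(\Pi_0b)$.
- Define the symmetric matrix $S$ by $b^\top Sb=\|T_0(b)\|_F^2$. Let $E$ be spanned by $(0,\nu)$ and the eigenvectors of $S$ with eigenvalue above $\lambda^{3/2}$.
- Let $\Pi$ project onto $E^\perp$. Let $T$ be the symmetric trilinear form with $T(b,b,b)=H_3(\Pi b)$.
- The *dictionary* $\mathcal D(a)$ contains both signs of the following vectors, normalized and with zeros omitted: all $(0,z_i)$, all $\ell_i$, $(a_u,0)$, $\nabla H_1$, the coordinate vectors, and an orthonormal basis of $E$.

One **trial** proceeds as follows.

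1. Choose $i$ uniformly and set $a=(0,x_i)$.
2. For at most $\lceil\lambda^{-1/2}\theta^{-4}\rceil$ rounds, choose uniformly among three actions.
   - *Short step:* add $\delta e$ to $a$, with $e$ uniform in $\mathcal D(a)$.
   - *Long step:* draw $y\sim\mathcal N(0,\delta^2I_{2D})$. Add to $a$ the shortest vector $h$ satisfying $\|T(h-y)\|_{\rm op}\le\kappa$.
   - *Stop:* go to step 3.
3. Choose $\rho$ uniformly among the multiples of $\theta$ in $[0,R^2+\theta]$. Write $H_2(b)=b^\top Qb$. Maximize $\operatorname{tr}(QW)$ over $W\succeq0$ subject to
$$e^\top We\le\delta^2\ \ (e\in\mathcal D(a)),\qquad \operatorname{tr}W_{vv}\le\rho,\qquad \|a_u\|^2+\operatorname{tr}W_{uu}\le1+2\delta\|a_u\|. \tag{3}$$
Abandon the trial if this is infeasible.
4. Factor $W=UU^\top$ so that the $v$-parts of the columns of $U$ are mutually orthogonal. This is possible by multiplying $W^{1/2}$ on the right by an orthogonal matrix. Draw a vector $\varepsilon$ of independent signs, put $b'=U\varepsilon$, and return $\hat v=a_v+b'_v$.

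**Proposition 2.** *A trial takes time $\mathrm{poly}(n,D,1/\lambda,1/\eta)$. It returns $\hat v$ with $\|g(\hat v)\|\ge(1-\eta)\|g\|_\infty$ with probability at least $\exp(-\lambda^{-1/2}\eta^{-4}L^C)$.*

The algorithm of Theorem 1 repeats the trial and keeps the best location.

### 3.2 Optimizing the Power Criterion

**Proposition 3.** *Suppose that $\|g\|_\infty B\le\eta\gamma d$. Then, for every $J$ and $V$,*
$$\frac{\mathrm{FSSD}^2}{(1+2\eta)\gamma}\le\mathrm{Crit}(V)\le\frac{\mathrm{FSSD}^2}{\gamma}.$$
*Hence $J$ copies of a location with $\|g(\hat v)\|\ge(1-\eta)\|g\|_\infty$ attain at least $(1-4\eta)\sup_V\mathrm{Crit}(V)$. Conversely, any $V$ whose criterion is within a factor $A$ of the supremum contains a $\sqrt{(1+2\eta)A}$-approximate location.*

*Proof.* We have $\mu^\top\Sigma_q\mu\le\|\mu\|^2\,\mathbb E_q\|\tau\|^2\le\|g\|_\infty^2B^2/d^2$, so $\sigma_{H_1}\le2\eta\gamma$. The remaining claims follow from $\sup_V\mathrm{FSSD}^2=\|g\|_\infty^2/d$. ∎

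The assumption says that the height is small relative to the normalized regularizer $\gamma d/B^2$. We do not treat the unregularized criterion.

## 4 Optimality of the Exponent

Consider a multilinear cubic form $P(x)=\sum_{i<j<l}Y_{ijl}x_ix_jx_l$, and let $\|P\|=\max_{\|x\|=1}|P(x)|$. Using three disjoint blocks of variables, one sees that this includes the spectral norm of any third-order tensor, up to the factor $3^{3/2}$. The constant-factor approximation algorithms known to us take time exponential in $d$; see [20].

**Theorem 4 (Reduction from cubic forms).** *Put $\lambda=cd^{-2}$ for the Stein witness, and $\lambda=c(d\log d)^{-2}$ for the two-sample witness. Let $1\le A\le d$. Suppose that an algorithm runs in time $t$ and finds an $A$-approximate location with probability at least $2/3$ whenever the height is at least $\lambda$. Then $\|P\|$ can be approximated within a factor $O(A)$, with high probability and for every $P$, in time $\mathrm{poly}(d)\,t$.*

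*In the Stein case, the algorithm only has to work for $q=\mathcal N(0,I/(2d))$ and models with $\frac32dI\preceq-\nabla^2\log p\preceq\frac52dI$ and $\|g\|_\infty B\le C$.*

For this $q$, the median distance between observations tends to one. Our bandwidth is therefore asymptotically that of the median heuristic. By Proposition 3, the theorem also applies to maximizing $\mathrm{Crit}$ with any fixed $\gamma$ and $J$.

**Tensor PCA** In this problem [21], one observes $Y=\beta z^{\otimes3}+G$. Here $z$ is uniform on $\{\pm d^{-1/2}\}^d$ and $G$ has independent standard normal entries. The task is to distinguish $\beta=d^{1/2+\epsilon}$ from $\beta=0$, for fixed $0<\epsilon<1/4$. This can be done in time $\exp(d^{1-4\epsilon+o(1)})$ [22], and there is a matching lower bound for low-degree polynomials [23]. By the *tensor PCA conjecture* we mean the resulting prediction: for no $r<1-4\epsilon$ is there a test with vanishing errors that runs in time $\exp(d^r)$.

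**Corollary 5.** *Assume the tensor PCA conjecture. The following hold for either witness.*

1. *If $\alpha,\alpha'\ge0$ and $\alpha+4\alpha'<1/2$, no algorithm finds a $\lambda^{-\alpha'}$-approximate location, for all witnesses of height at least $\lambda$, in time $\mathrm{poly}(d)\exp(\lambda^{-\alpha})$.*
2. *Fix $\eta,\epsilon_0\in(0,1/2)$, and let $n\to\infty$ observations be available. At height at least $(\log n)^{-2+\epsilon_0}$, relative error $\eta$ is attainable in time $O(nd)$. At height at least $(\log n)^{-2-\epsilon_0}$, no algorithm running in time $\mathrm{poly}(n,d)$ guarantees a constant factor.*

*Proof.* Choose $\epsilon$ with $2\alpha'<\epsilon<(1-2\alpha)/4$, and form $P$ from the entries of $Y$ with $i<j<l$. If $\beta=0$, a net argument gives $\|P\|\le C\sqrt d$ with probability tending to one. If $\beta=d^{1/2+\epsilon}$, then $\|P\|\ge P(z)\ge\beta/7$ with probability tending to one. Theorem 4 would approximate $\|P\|$ within $d^{2\alpha'+o(1)}$ in time $\exp(d^{2\alpha+o(1)})$. This separates the two cases and contradicts the conjecture.

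The first half of claim 2 is Theorem 1, and is unconditional. For the second half, take $n=\lceil\exp(\lambda^{-1/(2+\epsilon_0)})\rceil$. Apply claim 1 with $1/(2+\epsilon_0)<\alpha<1/2$ and a small $\alpha'>0$. ∎

*Remark.* Detection is easy on the Stein instances of Theorem 4. The kernel Stein discrepancy is at least $\|g\|_\infty\asymp1/d$, and its plug-in estimate has error $O(d/\sqrt n)$. A quadratic-time test thus rejects the model in polynomial time. The exponential cost comes entirely from finding where the model fails most.

---

# Supplementary

## A Proof of Proposition 2

Write $X\lesssim X'$ for $X\le L^CX'$, where $C$ is absolute and does not depend on $C_1$. We take $C_1$ large enough that $\delta\le1/(4R)$.

Since $g$ vanishes at infinity, there is $w^*=(u^*,v^*)$ with $\|u^*\|=1$ and $F(w^*)=\|g\|_\infty$. Call an anchor *admissible* if $\|w^*-a\|\le R$. From (1) and $\max(1,r)e^{-r^2/2}\le e^{-r^2/4}$,
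$$\lambda\le\|g(v^*)\|\le\max_ie^{-\|x_i-v^*\|^2/4}.$$
Thus at least one starting anchor $(0,x_i)$ is admissible.

At an admissible anchor, $\|a_u\|\le2R$. With $r_i=\|z_i\|$ and $m_i=\|y_i\|+\pi_i$, it follows that
$$|\langle a_u,c_i\rangle|+\|\ell_i\|\le CRm_i(1+r_i),\qquad\sum_im_i\le1. \tag{4}$$
The next three lemmas concern an admissible anchor.

**Lemma 6 (A low witness has small derivatives).** *For $j\le3$, we have $|H_j(b)|\lesssim\lambda\|b\|^j$. Moreover, $\sum_i\pi_ik_i\lesssim\lambda+1/D$.*

*Proof.* Fix $v$ and unit vectors $u,e$, and put $f(t)=\langle u,g(v+te)\rangle$. We have
$$g(v)=\sum_i\big(y_ik(x_i,v)-\pi_i\nabla_vk(x_i,v)\big),\qquad k(x,v)=\mathbb E\cos\langle N,v-x\rangle,$$
where $N$ is a standard Gaussian vector. Gaussian moment bounds give $\|f^{(K)}\|_\infty\le(K+1)^{(K+1)/2}$. Also $\|f\|_\infty\le2\lambda$. Apply Lemma 9 with $K=\lceil\log(1/\lambda)\rceil+3$. Since $\lambda^{-3/K}\le e^3$, we obtain $\|f^{(j)}\|_\infty\lesssim\lambda$ for $j\le3$. Leibniz's rule, applied at $t=0$ to
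$$H(tb)=e^{t^2\|b_v\|^2/2}\langle a_u+tb_u,\,g(a_v+tb_v)\rangle,$$
proves the first claim.

For the second, differentiate (1):
$$\operatorname{div}g(a_v)=D\sum_i\pi_ik_i+\sum_ik_i\big(\langle z_i,y_i\rangle-\pi_ir_i^2\big).$$
The left side is $\lesssim D\lambda$ in absolute value. The last sum has absolute value at most one. ∎

Call a random vector $b$ *flat* if $\|b_v\|\le2R$ almost surely, $\mathbb E\|b_u\|^2\le4R^2$, and
$$\mathbb E\exp\!\big(\langle e,b\rangle^2/(4\delta^2)\big)\le2\qquad\text{for all }e\in\mathcal D(a).$$

**Lemma 7 (Remainder).** *If $b$ is flat, then $\mathbb E\,|H(b)-\sum_{j\le3}H_j(b)|\lesssim\delta^4+\delta^2\lambda\lesssim\theta\lambda$.*

*Proof.* Put $t_i=\langle z_i,b_v\rangle$. By (2) and Taylor's theorem for the exponential, the remainder is at most
$$\sum_ik_ie^{|t_i|}\Big(|\langle a_u,c_i\rangle|\,t_i^4+|\langle\ell_i,b\rangle|\,|t_i|^3+\pi_i|\langle b_u,b_v\rangle|\,t_i^2\Big). \tag{5}$$
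Write $t_i=r_iX$, where $X=\langle e,b\rangle$ for some $e\in\mathcal D(a)$. The inequality $|t_i|\le X^2/(16\delta^2)+4\delta^2r_i^2$ and flatness give
$$\big\|\,|t_i|^je^{|t_i|}\big\|_{L^2}\le C(\delta r_i)^je^{4\delta^2r_i^2}\qquad(j\le4).$$
Note that $k_ie^{4\delta^2r_i^2}\le e^{-r_i^2/4}$ and $\|\langle\ell_i,b\rangle\|_{L^2}\le C\delta\|\ell_i\|$. By Cauchy–Schwarz and (4), the first two terms of (5) have total expectation at most $CR\delta^4$.

For the third term, the dictionary contains the coordinate vectors, so
$$\|\langle b_u,b_v\rangle\|_{L^2}\le C\min(R^2,D\delta^2).$$
If $r_i\le2R$, then $e^{4\delta^2r_i^2}\le e$. If $r_i>2R$, then $r_i^2e^{-r_i^2/4}\le C\lambda$. Hence Lemma 6 gives
$$\sum_i\pi_ik_ir_i^2e^{4\delta^2r_i^2}\le CR^2\sum_i\pi_ik_i+C\lambda\lesssim\lambda+1/D.$$
The third term therefore has expectation $\lesssim\delta^2\min(R^2,D\delta^2)(\lambda+1/D)\lesssim\delta^2\lambda+\delta^4$. ∎

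**Lemma 8 (The cubic term).** *We have $\dim E\lesssim\lambda^{-1/2}$, and $\|T(h)\|_{\rm op}\lesssim\lambda\|h\|$ for all $h$. For $y\sim\mathcal N(0,\delta^2I_{2D})$, we have $\mathbb P(\|T(y)\|_{\rm op}\le\kappa)\ge1/2$.*

*Proof.* By Lemma 6 and polarization, both $T_0$ and $T$ are $\lesssim\lambda$ in absolute value on triples of unit vectors. From (2),
$$H_3(b)=\sum_ik_i\Big(\tfrac16\langle a_u,c_i\rangle\langle z_i,b_v\rangle^3+\tfrac12\langle\ell_i,b\rangle\langle z_i,b_v\rangle^2\Big)+\langle\nu,b_v\rangle\langle b_u,b_v\rangle .$$
The last term vanishes on the range of $\Pi_0$. By (4), $T_0$ is therefore a sum of rank-one tensors whose norms total at most $CR$. Pairing this decomposition with $T_0$ itself gives
$$\operatorname{tr}S=\|T_0\|_F^2\le CR\sup_{\|f_1\|=\|f_2\|=\|f_3\|=1}|T_0(f_1,f_2,f_3)|\lesssim\lambda .$$
Consequently $\dim E\le1+\lambda^{-3/2}\operatorname{tr}S\lesssim\lambda^{-1/2}$.

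Let $(e_j)$ be the coordinate basis. By symmetry of $T$, for every $h$,
$$h^\top\Big(\sum_jT(e_j)^2\Big)h=\|T(h)\|_F^2\le\|T_0(\Pi h)\|_F^2\le\lambda^{3/2}\|h\|^2 .$$
Lemma 10 yields $\mathbb E\|T(y)\|_{\rm op}\le\delta\lambda^{3/4}\sqrt{2\log4D}=\kappa/2$. Markov's inequality completes the proof. ∎

**Proof of Proposition 2.** The running time is clear from the description of a trial. With probability at least $1/n$, the trial starts at an admissible anchor. At such an anchor, put $b=w^*-a$. We specify a *good* action in each of three cases.

*Case 1: some $e\in\mathcal D(a)$ has $\langle e,b\rangle>\delta$.* The good action is the short step along $e$. It decreases $\|b\|^2$ by at least $\delta^2$, and has probability at least $c/(n+D)$.

*Case 2: Case 1 fails and $\|T(b)\|_{\rm op}>3\kappa$.* The good action is a long step with $\|T(y-b)\|_{\rm op}\le\kappa$. By Lemmas 8 and 11, it has probability at least $\frac16e^{-R^2/(2\delta^2)}$.

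On this event, $b$ belongs to the closed convex set whose shortest vector is $h$. Hence $\langle h,b-h\rangle\ge0$, and
$$\|b-h\|^2\le\|b\|^2-\|h\|^2.$$
Moreover, $\|T(h)\|_{\rm op}\ge\|T(b)\|_{\rm op}-2\kappa>\kappa\ge\theta\lambda$. Lemma 8 then gives $\theta\lesssim\|h\|$.

*Case 3: neither case applies.* The good action is to stop, which has probability $1/3$.

Good actions preserve admissibility. Since $\|b\|^2\le R^2$ initially, a sequence of good actions has at most $R^2/\delta^2$ short steps and $\lesssim\theta^{-2}$ long steps. For large $C_1$, it stops within the permitted number of rounds. Multiplying the conditional probabilities shows that all actions are good with probability at least $\exp(-\lambda^{-1/2}\theta^{-4}L^C)$.

*The final anchor.* In Case 3, $|\langle e,b\rangle|\le\delta$ for every $e\in\mathcal D(a)$, so the constant vector $b$ is flat. The dictionary contains the direction of $\nabla H_1$ and a basis of $E$. Therefore
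$$|H_1(b)|\lesssim\lambda\delta,\qquad \|b-\Pi b\|\le\delta\sqrt{\dim E}\lesssim\theta .$$
By Lemma 6 and polarization, $|H_3(b)-H_3(\Pi b)|\lesssim\theta\lambda$. Also $|H_3(\Pi b)|\le3\kappa R^2\lesssim\theta\lambda$. Lemma 7 now gives
$$H_0+b^\top Qb\ge e^{\|b_v\|^2/2}\|g\|_\infty-L^C\theta\lambda . \tag{6}$$

*Rounding.* With probability at least $c\theta/R^2$, step 3 chooses $\rho\in[\|b_v\|^2,\|b_v\|^2+\theta]$. Then $bb^\top$ satisfies (3). For its last constraint, use $\|a_u+b_u\|=1$ and $|\langle a_u,b_u\rangle|\le\delta\|a_u\|$. Thus $\operatorname{tr}(QW)\ge b^\top Qb$.

The vector $b'$ is symmetrically distributed, with $\mathbb Eb'b'^\top=W$. By the choice of $U$, the value $\|b'_v\|^2=\operatorname{tr}W_{vv}\le\rho$ is deterministic. By (3), $\mathbb E\|b'_u\|^2\le1+\delta^2$. For $e\in\mathcal D(a)$, the variable $\langle e,b'\rangle$ is a Rademacher sum of variance at most $\delta^2$, so $\mathbb E\exp(\langle e,b'\rangle^2/(4\delta^2))\le\sqrt2$. Hence $b'$ is flat.

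By symmetry, $H_1(b')$ and $H_3(b')$ have mean zero. Lemma 7 and (6) imply
$$\mathbb EF(a+b')=e^{-\operatorname{tr}W_{vv}/2}\,\mathbb EH(b')\ge e^{-\theta/2}\|g\|_\infty-L^C\theta\lambda .$$
On the other hand, Cauchy–Schwarz and (3) give
$$(\mathbb EF(a+b'))^2\le\mathbb E\|a_u+b'_u\|^2\;\mathbb E\|g(\hat v)\|^2\le(1+4R\delta)\,\mathbb E\|g(\hat v)\|^2 .$$
For large $C_1$, these inequalities yield $\mathbb E\|g(\hat v)\|^2\ge(1-\eta/2)\|g\|_\infty^2$. Apply Markov's inequality to the nonnegative variable $\|g\|_\infty^2-\|g(\hat v)\|^2$. With probability at least $1/2$, we have $\|g(\hat v)\|^2\ge(1-\eta)\|g\|_\infty^2$. Combining the probabilities and substituting $\theta=\eta L^{-C_1}$ proves the proposition. ∎

## B Proof of Theorem 1

**Sampling.** Let $\mathcal F$ be the RKHS of $k$. Every $f\in\mathcal F$ satisfies $|f(v)|\le\|f\|_{\mathcal F}$ and $\|\nabla f(v)\|\le\|f\|_{\mathcal F}$. The Stein witness equals $M-\nabla m$, where
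$$M=\mathbb E_q[s_p(x)k(x,\cdot)]\in\mathcal F^d,\qquad m=\mathbb E_qk(x,\cdot)\in\mathcal F.$$
Denote the empirical versions based on $n$ observations by hats. Then
$$\mathbb E\|\hat g-g\|_\infty\le\mathbb E\|\hat M-M\|_{\mathcal F^d}+\mathbb E\|\hat m-m\|_{\mathcal F}\le\sqrt2B/\sqrt n .$$
Put $\hat B=n^{-1}\sum_i(1+\|s_p(x_i)\|)$ and take $n=\lceil C(\eta\lambda)^{-2}\rceil$. By Markov's inequality, with probability at least $0.95$,
$$\|\hat g-g\|_\infty\le\eta\lambda B/8,\qquad\hat B\le200B. \tag{7}$$
The function $\hat g/\hat B$ has the form (1), with $\pi_i=1/(n\hat B)$ and $y_i=\pi_is_p(x_i)$.

For the two-sample witness, draw $n$ points from each law. The same argument gives (7) with $\hat B=2$. Multiplying $\hat g/2$ by a fixed unit vector gives the form (1), with $2n$ points and all $\pi_i=0$.

**Dimension.** Take the span of the $x_i$ and $y_i$, enlarged by one dimension if it is not all of $\mathbb R^d$. The function (1) maps this subspace into itself. It also commutes with orthogonal maps that fix every $x_i$ and $y_i$. Its peak is therefore attained in the subspace. Coordinates on the subspace cost $O(dn^2)$ operations, and its dimension is $D=O(n)$.

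**Search.** On (7), the peak of $\hat g/\hat B$ lies in $[\lambda/400,1]$. For each power of two $\lambda'\in[\lambda/800,1/2]$, repeat the trial with parameters $(\lambda',\eta/2)$. Keep the location with the largest value of $\|\hat g\|$.

One value of $\lambda'$ satisfies the assumption of Proposition 2, and $L=O(\log\frac1{\eta\lambda})$. Within the stated time, we thus obtain $\|\hat g(\hat v)\|\ge(1-\eta/2)\|\hat g\|_\infty$ with probability at least $0.95$. Since $\lambda B\le\|g\|_\infty$, (7) gives
$$\|g(\hat v)\|\ge\big[(1-\eta/2)(1-\eta/8)-\eta/8\big]\|g\|_\infty\ge(1-\eta)\|g\|_\infty .\qquad∎$$

## C Proof of Theorem 4

We may assume that $d$ is large and $P\neq0$. Polarization gives
$$\|\nabla P(x)\|\le C\|P\|\|x\|^2,\qquad\|\nabla^2P(x)\|_{\rm op}\le C\|P\|\|x\|. \tag{8}$$
Suppose first that $c_0d/2\le\|P\|\le c_0d$, for a small absolute constant $c_0$.

Let $\chi$ be a fixed $C^2$ piecewise polynomial that equals one on $[0,2]$ and zero on $[3,\infty)$. Put
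$$\tilde P(x)=\chi(\|x\|^2)P(x),\qquad q=\mathcal N(0,I/(2d)).$$
By (8) and the choice of $c_0$, we have $\|\nabla\tilde P\|\le d$ and $\|\nabla^2\tilde P\|_{\rm op}\le d/2$ everywhere. The chi-squared tail bound $q(\|x\|^2>2)\le(4e^{-3})^{d/2}$ and Cauchy–Schwarz give
$$\mathbb E_q\|\nabla\tilde P-\nabla P\|\le Ce^{-d/4}. \tag{9}$$

Completing the square, $q(x)k(x,v)$ equals $Z(v)$ times the density of $\mathcal N(v/(2d+1),I/(2d+1))$, where
$$Z(v)=\Big(\frac{2d}{2d+1}\Big)^{d/2}\exp\Big(-\frac{d\|v\|^2}{2d+1}\Big),\qquad e^{-1/4-\|v\|^2/2}\le Z(v)\le e^{-\|v\|^2/3}.$$
Each coordinate of $\nabla P$ is a multilinear quadratic form. Therefore
$$\mathbb E_q[k(x,v)\nabla P(x)]=\frac{Z(v)\nabla P(v)}{(2d+1)^2}. \tag{10}$$

**The Stein instance.** Take $p\propto q\,e^{\tilde P}$. It has the stated Hessian bounds. Its score $-2dx+\nabla\tilde P(x)$ costs $O(d^3)$ operations, and $B\le Cd$. Stein's identity for $q$ gives $g(v)=\mathbb E_q[k(x,v)\nabla\tilde P(x)]$. By (9) and (10), uniformly in $v$,
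$$g(v)=\frac{Z(v)\nabla P(v)}{(2d+1)^2}+O(e^{-d/4}).$$
Using (8) and $\langle v,\nabla P(v)\rangle=3P(v)$, we obtain $\|g\|_\infty\asymp\|P\|/d^2\asymp1/d$. Thus the height is at least $cd^{-2}$, and $\|g\|_\infty B\le C$.

Since $Z(v)\|v\|^2\le C$ and $A\le d$, every $A$-approximate location $\hat v$ is nonzero and satisfies
$$\|\nabla P(\hat v)\|/\|\hat v\|^2\ge c\|P\|/A. \tag{11}$$

**The two-sample instance.** Put $f=\nabla\tilde P/d$, so that $\|f\|\le1$. Take the nodes $\zeta_j$ and weights $w_j$ of Lemma 12, with $K=\lceil10\log d\rceil$.For fixed $x$ and $v$, the function $\varphi(t)=k(x+tf(x),v)$ satisfies $\|\varphi^{(K)}\|_\infty\le K^{K/2}$, as in the proof of Lemma 6. Its Taylor remainder of order $K$ on $[-1,1]$ is at most $K^{K/2}/K!\le d^{-10}$. Put $\omega=\frac12\sum_j|w_j|\le C\log^2d$. Then
$$\Big|\sum_jw_j\varphi(\zeta_j)-\varphi'(0)\Big|\le2\omega d^{-10}.$$
Since $\sum_jw_j=0$, the mixtures
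$$p_\pm=\omega^{-1}\sum_j\max(\pm w_j,0)\,\mathrm{Law}(x+\zeta_jf(x)),\qquad x\sim q,$$
are probability distributions. Both can be sampled in polynomial time.

We have $\nabla_xk=-\nabla_vk$ and $\|\nabla_xk\|\le1$. By (9) and (10), the witness of $(p_+,p_-)$ is therefore
$$g(v)=-\frac{\operatorname{div}(Z\nabla P)(v)}{\omega d(2d+1)^2}+O(d^{-10})=\frac{6Z(v)P(v)}{\omega(2d+1)^3}+O(d^{-10}).$$
The second equality uses $\Delta P=0$ and $\nabla Z=-\frac{2d}{2d+1}vZ$. Hence $\|g\|_\infty\asymp1/(\omega d^2)\ge c(d\log d)^{-2}$.

Since $Z(v)\|v\|^3\le C$, every $A$-approximate location satisfies $|P(\hat v)|/\|\hat v\|^3\ge c\|P\|/A$. This again implies (11).

**Removing the normalization.** For arbitrary $P\ne0$,
$$3^{-3/2}\max|Y_{ijl}|\le\|P\|\le d^{3/2}\max|Y_{ijl}|.$$
Thus one of $O(\log d)$ explicit rescalings of $P$ has the normalization used above. Run the assumed algorithm $d$ times for each rescaling, stopping each run after time $t$. Return the largest value of $\|\nabla P(\hat v)\|/\|\hat v\|^2$ over all nonzero outputs, computed with the original $P$.

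By (8), this value is always at most $C\|P\|$. By (11), it is at least $c\|P\|/A$ with probability at least $1-3^{-d}$. ∎

## D Known Results

**Lemma 9** (Kolmogorov [24]). *If $f\in C^K(\mathbb R)$, with $f$ and $f^{(K)}$ bounded, then for $0\le j\le K$,*
$$\|f^{(j)}\|_\infty\le2\|f\|_\infty^{1-j/K}\|f^{(K)}\|_\infty^{j/K}.$$

**Lemma 10** ([25, Theorem 4.1.1]). *For symmetric $m\times m$ matrices $A_j$ and independent standard normal variables $N_j$,*
$$\mathbb E\Big\|\sum_jN_jA_j\Big\|_{\rm op}\le\Big(2\log(2m)\,\Big\|\sum_jA_j^2\Big\|_{\rm op}\Big)^{1/2}.$$

**Lemma 11** (Gaussian shifts; see [26, Section 3.3]). *If $y\sim\mathcal N(0,\delta^2I)$ and $\mathcal K=-\mathcal K$ is measurable, then*
$$\mathbb P(y-b\in\mathcal K)\ge e^{-\|b\|^2/(2\delta^2)}\,\mathbb P(y\in\mathcal K).$$

**Lemma 12** (Differentiation at Chebyshev nodes). *For $K\ge2$, let $\zeta_1,\dots,\zeta_K\in[-1,1]$ be the Chebyshev nodes. There are weights with $1\le\sum_j|w_j|\le CK^2$ such that $\sum_jw_j\varphi(\zeta_j)=\varphi'(0)$ for every polynomial $\varphi$ of degree below $K$.*

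The weights are the derivatives at zero of the Lagrange basis polynomials. The upper bound follows from Bernstein's inequality and the $O(\log K)$ Lebesgue constant of these nodes [27]. The lower bound follows by taking $\varphi(t)=t$.
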